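\documentclass[pra,twocolumn,letterpaper]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Cad}{C_{\mathrm{ad}}}
\newcommand{\cZ}{\mathcal{Z}}
\begin{document}
\title{Reading Capacities of Pure-Loss Optical Memories with Arbitrary Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The reading capacity of an optical memory is the number of bits per cell that can be retrieved with $n$ mean photons per cell. Pirandola \textit{et al.} [New J. Phys. \textbf{13}, 113012 (2011)] computed it for cells with two reflectivities, each probed by a copy of one classical transmitter. Here the cells are pure-loss channels with arbitrary complex amplitudes. For finite alphabets and identical transmitters, we extend their classical formula, also to symbol-independent Gaussian noise. Without this noise, we express the quantum reading capacity exactly as a concave maximization over the photon statistics of one mode. It exceeds the classical capacity at every $n>0$ whenever two reflectivities differ. We then allow all adaptive protocols, with entanglement across cells and any number of passes, each pass being charged to the energy budget. For every closed pure-loss alphabet and every energy, a covering number determines this capacity to within $15$ bits, and two EPR pairs per cell come within the same gap. With unrestricted amplitude and phase, the capacity is $\log n+\log\log n+O(1)$ at large $n$. For continuous phase encoding at reflectivity $\kappa$, and $(1-\kappa)n\leq1$, it is exactly the entropy $g(\kappa n)$ of a thermal state with $\kappa n$ photons.
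\end{abstract}

\maketitle

\section{Introduction}

Retrieving data from an optical disk is a problem of quantum channel discrimination. Each cell attenuates and delays the incident light according to the stored symbol, and the reader must identify these channels with a limited number of photons. Pirandola~\cite{Pir} showed that nonclassical light can outperform all classical sources in this task, known as quantum reading.

The corresponding capacities were introduced by Pirandola, Lupo, Giovannetti, Mancini and Braunstein~\cite{PLGMB}. Their main theorem is a formula for the classical reading capacity, and it involves three restrictions. The cell has two symbols, the light is classical, and all cells are probed by independent copies of one transmitter. For nonclassical light they gave lower bounds, which numerically exceed the classical value in several regimes. They left the quantum reading capacity open, and expected it to require arbitrarily many modes.

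Later work has addressed each restriction. Lupo \textit{et al.}~\cite{Lupo13} extended the formula to two complex amplitudes, and conjectured that a single coherent state remains the best classical transmitter under thermal noise. Nair and Yen~\cite{NY} proved that, for Bayesian sensing of loss and phase with given signal modes, pure probes with number-diagonal signals are optimal. In the lossless case they reduced these probes to one mode per cell. Guha and Shapiro~\cite{GS} considered arbitrary amplitudes and phases. They noted that single-mode probes read at most $g(n)$ bits per cell, a rate attained by lossless phase encoding~\cite{WGTL}, and that in their nonadaptive setting the communication capacity $g(\kappa n)$ cannot be reached at reflectivity $\kappa<1$. Lupo and Pirandola~\cite{LP} showed that entanglement across cells can increase the reading rate of some memories. Das and Wilde~\cite{DW} defined the capacity for adaptive protocols and evaluated it for several environment-parametrized cells. Recently, Singh, Huang and Wilde~\cite{SHW} obtained computable bounds on the energy-constrained adaptive capacity of finite families of finite-dimensional channels.

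In this paper we remove the three restrictions in turn. We first extend the theorem of Ref.~\cite{PLGMB} to all finite alphabets, proving the conjecture of Ref.~\cite{Lupo13} on the way. We then admit nonclassical transmitters. One signal mode and one reference mode turn out to be optimal, and the separation from classical light holds at every energy if two reflectivities differ. Finally we admit all adaptive protocols. Our main tool here is a converse bound that does not depend on the number of symbols or passes. It determines the capacity of every pure-loss memory, at every energy, up to a universal additive constant. For lossy memories with continuous phase encoding it gives the exact capacity on a whole interval of energies.

Section~\ref{model} describes the model, and Sec.~\ref{product} computes the two capacities of Ref.~\cite{PLGMB}. Section~\ref{adaptive} introduces adaptive protocols and proves the converse bound. This is applied to general alphabets in Sec.~\ref{general} and to phase memories in Sec.~\ref{phase}. Section~\ref{conclusion} lists what remains open.

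\section{Model of memory: pure-loss cells\label{model}}

Logarithms are in base $2$. We write $H(x)$ for the binary entropy, $S$ for the von Neumann entropy, and
\begin{equation}
g(x)=(x+1)\log(x+1)-x\log x~.
\end{equation}
For positive matrices of any trace, $D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$. The diagonal part of $\rho$ is denoted by $\Delta\rho$.

A symbol is a complex amplitude $z$ with $|z|\leq1$ and reflectivity $\kappa=|z|^{2}$. Setting $w=\sqrt{1-|z|^{2}}$, its channel is obtained by discarding the environment $E$ after the isometry
\begin{equation}
|k\rangle_{S}\rightarrow\sum_{l=0}^{k}\binom{k}{l}^{1/2}z^{k-l}w^{l}\,|k-l\rangle_{S}|l\rangle_{E}~.\label{dilation}
\end{equation}
Alice writes a codeword of such symbols in a block of cells, and Bob reads it.

A marginal cell is a finite ensemble $\Phi=\{z_{x},p_{x}\}$, with all $p_{x}>0$, which encodes a variable $X$ of Shannon entropy $H(X)$. A transmitter $\rho(s,r,n)$ is a state of $s$ signal modes, which carry $n$ mean photons in total through the cell, and $r$ reference modes, which Bob keeps. Let $\chi[\Phi|\rho]$ be the Holevo information of the output ensemble. The quantum reading capacity of Ref.~\cite{PLGMB} is
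\begin{equation}
C(\Phi|n)=\sup_{s,r}\sup_{\rho(s,r,n)}\chi[\Phi|\rho(s,r,n)]~.
\end{equation}
Restricting to mixtures of coherent states gives the classical reading capacity $C_{c}(\Phi|n)$. For amplitudes $\sqrt{\kappa_{0}},\sqrt{\kappa_{1}}$ with probabilities $p,1-p$, the theorem of Ref.~\cite{PLGMB} reads $C_{c}=H(\xi)$, where
\begin{equation}
\xi=\tfrac12+\tfrac12\sqrt{1-4p(1-p)\big[1-e^{-n(\sqrt{\kappa_{1}}-\sqrt{\kappa_{0}})^{2}}\big]}~.\label{old}
\end{equation}

\subsection{Lost photons and Gram matrices}

As in Ref.~\cite{NY}, we will tell Bob how many photons were lost. Let the stored variable $A$ take finitely many values $a$ with probabilities $p_{a}$. Bob's system $B$ is then in a state $\sum_{h}|\psi_{a,h}\rangle\langle\psi_{a,h}|\otimes|h\rangle\langle h|$, where $h$ is the record of losses and the vectors are unnormalized. Define the Gram matrices
\begin{equation}
\rho_{h}(a,a')=\sqrt{p_{a}p_{a'}}\,\langle\psi_{a',h}|\psi_{a,h}\rangle~.
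\end{equation}
Block $h$ of the state of $AB$ has the nonzero spectrum of $\Delta\rho_{h}$, and block $h$ of the state of $B$ has that of $\rho_{h}$. This gives the standard identity
\begin{equation}
I(A;B)=H(A)-\sum_{h}D(\rho_{h}\|\Delta\rho_{h})~.\label{gram}
\end{equation}

Suppose that a signal is about to probe a cell with amplitude $z(a)$, and that Bob's vectors are $\sum_{k}|v_{a,k}\rangle|k\rangle_{S}$. Let $V_{k}\geq0$ be the Gram matrix of the $|v_{a,k}\rangle$, so that the current Gram matrix is $\sum_{k}V_{k}$. By Eq.~(\ref{dilation}), the branch in which $l$ photons are lost has Gram matrix
\begin{equation}
\sum_{k\geq l}\binom{k}{l}Z^{k-l}W^{l}\,V_{k}\,(Z^{k-l}W^{l})^{\dagger}~,\label{update}
\end{equation}
where $Z$ and $W$ are diagonal with entries $z(a)$ and $w(a)$.

\section{Identical transmitters: classical and quantum reading capacities\label{product}}

\subsection{Classical transmitters}

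In this subsection only, we allow the thermal noise of Ref.~\cite{Lupo13}. Every returning mode undergoes an independent circular Gaussian displacement, whose variance $n_{th}\geq0$ does not depend on the symbol. A coherent state $|\alpha\rangle$ then returns as $\omega(z_{x}\alpha)$, where $\omega(\beta)$ is a thermal state with $n_{th}$ photons displaced by $\beta$.

\begin{theorem}\label{thC}
For every finite marginal cell $\Phi$ and all $n,n_{th}\geq0$, the single-mode coherent state $|\sqrt{n}\rangle$ is an optimal classical transmitter, and
\begin{equation}
C_{c}(\Phi|n)=S\Big[\sum_{x}p_{x}\,\omega(z_{x}\sqrt{n})\Big]-g(n_{th})~.\label{Cc}
\end{equation}
\end{theorem}

\noindent\textbf{Proof.} Call the right-hand side $\chi_{c}(n)$. As observed in Refs.~\cite{PLGMB,Lupo13}, every multimode coherent state of signal energy $n$ yields $\chi_{c}(n)$. Indeed, an interferometer independent of $x$ maps the returning signals to $\omega(z_{x}\sqrt{n})\otimes\omega(0)^{\otimes(s-1)}$. Since $\chi$ is convex in the transmitter, it remains to show that $\chi_{c}$ is concave.

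Probe the cell with three coherent states of energies $n,t,t$. The outputs $B_{1},B_{2},B_{3}$ are independent given $X$, so strong subadditivity gives
\begin{align}
\chi_{c}(n+2t)-\chi_{c}(n+t)&=S(B_{3}|B_{1}B_{2})-S(B_{3}|X)\nonumber\\
&\leq S(B_{3}|B_{1})-S(B_{3}|X)\nonumber\\
&=\chi_{c}(n+t)-\chi_{c}(n)~.
\end{align}
A bounded midpoint-concave function is concave.~$\blacksquare$

For two real amplitudes and $n_{th}=0$, the state in Eq.~(\ref{Cc}) has eigenvalues $\xi$ and $1-\xi$, and we recover the theorem of Ref.~\cite{PLGMB}. For $n_{th}>0$ we obtain the conjecture of Ref.~\cite{Lupo13}.

\subsection{Arbitrary transmitters}

From now on $n_{th}=0$. Given a probability distribution $P$ on $\{0,1,2,\ldots\}$, define for each $l\geq0$ the matrix
\begin{equation}
\rho^{P}_{l}(x,x')=\sqrt{p_{x}p_{x'}}\,(w_{x}w_{x'})^{l}\sum_{k\geq l}P_{k}\binom{k}{l}(z_{x}\bar z_{x'})^{k-l}.\label{rhoP}
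\end{equation}

\begin{theorem}\label{thQ}
For every finite pure-loss cell $\Phi$ and every $n>0$,
\begin{equation}
C(\Phi|n)=\max_{P}\Big[H(X)-\sum_{l}D(\rho^{P}_{l}\|\Delta\rho^{P}_{l})\Big]~,\label{Cq}
\end{equation}
where $P$ ranges over the distributions of mean $n$. The objective is concave in $P$. The capacity is attained by a pure transmitter with one signal and one reference,
\begin{equation}
|\psi_{P}\rangle=\sum_{k}\sqrt{P_{k}}\,|k\rangle_{S}|k\rangle_{R}~.
\end{equation}
If the reflectivities $|z_{x}|^{2}$ are not all equal, then $C(\Phi|n)>C_{c}(\Phi|n)$.
\end{theorem}

\noindent\textbf{Proof.} We first reduce any transmitter to some $|\psi_{P}\rangle$, then show that the maximum exists, and finally prove the separation.

Purify the transmitter and give Bob the vector $\mathbf{l}=(l_{1},\ldots,l_{s})$ of photons lost from the signals. Neither step decreases $\chi$. Let $P_{\mathbf{k}}$ be the joint photon-number distribution of the signals, and $P$ the distribution of their total $|\mathbf{k}|$. By Eq.~(\ref{dilation}),
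\begin{multline}
\rho_{\mathbf{l}}(x,x')=\sqrt{p_{x}p_{x'}}\,(w_{x}w_{x'})^{|\mathbf{l}|}\\
\times\sum_{\mathbf{k}\geq\mathbf{l}}P_{\mathbf{k}}\,(z_{x}\bar z_{x'})^{|\mathbf{k}|-|\mathbf{l}|}\prod_{j}\binom{k_{j}}{l_{j}}~.
\end{multline}
Vandermonde's identity gives $\sum_{|\mathbf{l}|=l}\rho_{\mathbf{l}}=\rho_{l}^{P}$. The map $\rho\mapsto D(\rho\|\Delta\rho)$ is convex and homogeneous, hence subadditive. Therefore
\begin{equation}
\sum_{\mathbf{l}}D(\rho_{\mathbf{l}}\|\Delta\rho_{\mathbf{l}})\geq\sum_{l}D(\rho^{P}_{l}\|\Delta\rho^{P}_{l})~,
\end{equation}
and by Eq.~(\ref{gram}) the objective of Eq.~(\ref{Cq}) bounds $\chi$. With $|\psi_{P}\rangle$, Bob already knows $l$, since it is the difference between the photon numbers of the reference and the returning signal. This transmitter therefore attains the bound. The objective is concave because $\rho_{l}^{P}$ is linear in $P$.

The distributions of mean at most $n$ form a compact subset of $\ell^{1}$. The state $|\psi_{P}\rangle$ depends continuously on $P$, and so does $\chi$, because $X$ is finite~\cite{Winter}. Hence there is a maximizer. If its mean is below $n$, we add a separate signal with the missing energy and apply the reduction again.

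For the separation, take $P$ to be Poisson. Then
\begin{equation}
\rho_{l}^{P}(x,x')=\sqrt{p_{x}p_{x'}}\,\frac{(nw_{x}w_{x'})^{l}}{l!}\,e^{-n+nz_{x}\bar z_{x'}}~.
\end{equation}
The same matrices arise if Bob receives the coherent state $|z_{x}\sqrt{n}\rangle_{B}$ together with a conditionally independent Poisson variable $L$ of mean $nw_{x}^{2}$. Let $\mathcal{E}$ be the channel $x\mapsto|z_{x}\sqrt{n}\rangle$, and let $p^{l}$ be the distribution of $X$ given $L=l$. By Theorem~\ref{thC},
\begin{align}
C-C_{c}&\geq I(X;L|B)=I(X;L)-I(B;L)\nonumber\\
&=\sum_{l}\Pr(l)\big[D(p^{l}\|p)-D(\mathcal{E}p^{l}\|\mathcal{E}p)\big].
\end{align}
Every term is nonnegative. If the term $l=0$ vanished, Petz's theorem~\cite{Petz} would provide a channel recovering both $p^{0}$ and $p$ from their images, so $\mathcal{E}$ would preserve their trace distance. Now $p^{0}\neq p$ when the reflectivities are not all equal. Thus $p^{0}-p$ is a positive multiple of $\mu-\mu'$, for two distributions with $\|\mu-\mu'\|_{1}=2$. But $\|\mathcal{E}\mu-\mathcal{E}\mu'\|_{1}<2$, because no two coherent states are orthogonal. This is a contradiction.~$\blacksquare$

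In particular, the separation holds for every binary memory of Ref.~\cite{PLGMB} with $0<p<1$, at every energy. That work found that two EPR pairs can outperform one pair of the same energy. By Theorem~\ref{thQ}, a single signal with the same total photon statistics does at least as well.

\section{General readout: adaptive protocols\label{adaptive}}

An alphabet is now any nonempty closed subset $\cZ$ of the unit disc $\mathbb{D}=\{|z|\leq1\}$. A code assigns a codeword in $\cZ^{m}$ to each of $M$ equiprobable messages $a$.

A protocol follows a finite list of cells, of any length and with repetitions allowed. In each round Bob sends one mode through the listed cell. Between rounds he applies any quantum channel to the returned mode and to an unlimited quantum memory, and at the end he measures. Since a round may carry the vacuum, this covers adaptive and superposed choices of the cell. The energy $E$ is the sum of the mean photon numbers sent in all rounds, averaged over the messages. A photon that probes the memory twice is counted twice.

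The adaptive capacity $\Cad(\cZ|n)$ is the supremum of the rates $(\log M)/m$ achievable with $E\leq mn$ and vanishing error probability. The protocols of Refs.~\cite{PLGMB,LP,DW,SHW} are special cases.

For lower bounds we use the Holevo--Schumacher--Westmoreland (HSW) theorem with a cost constraint~\cite{HSW}. Suppose that a single-cell procedure spends $n_{x}$ photons and outputs $\rho_{x}$ on the $x$th of finitely many symbols. If $\sum_{x}p_{x}n_{x}\leq n$, then $\Cad(\cZ|n)\geq\chi(\{p_{x},\rho_{x}\})$.

For upper bounds we use an auxiliary point $b$ with $|b|<1$. To each amplitude $z$ we associate
\begin{equation}
f=\frac{z-b}{1-\bar bz}~,\quad u=|f|^{2}~,\quad G=\frac{|1-\bar bz|^{2}}{1-|b|^{2}}~,\label{mobius}
\end{equation}
which satisfy
\begin{equation}
Gu=\frac{|z-b|^{2}}{1-|b|^{2}}~,\qquad G(1-u)=w^{2}~.\label{Gu}
\end{equation}

\begin{lemma}\label{conv}
Let $0<q<1$ and $\lambda\geq0$. Suppose that each cell has parameters $|b|<1$, $\gamma>0$ and $0<\theta<1$ such that every amplitude placed in that cell by the code satisfies $\gamma u\leq q$ and
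\begin{equation}
G\Big[u\log\frac{1}{\gamma\theta}+(1-u)\log\frac{1-u}{1-\theta}\Big]\leq\lambda~.\label{hyp}
\end{equation}
Then, for every protocol of energy $E$, the message $A$ and Bob's final system $B$ satisfy
\begin{equation}
I(A;B)\leq m\log\frac{1}{1-q}+\lambda E~.
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} We follow a linear function of the Gram matrices through the protocol, as in the quantum adversary method~\cite{Ambainis,BY}. We show that this function bounds the information, is initially small, and grows by at most $\lambda$ per photon.

Replace Bob's channels by isometries, count the photons in every environment mode, and give Bob the record $h$ at the end. This preserves $E$ and does not decrease $I(A;B)$. Let $\mathbf{l}(h)=(l_{1},\ldots,l_{m})$ list the photons lost so far in each cell.

For cell $i$, let $Z$ and $W$ be the $M\times M$ diagonal matrices of Eq.~(\ref{update}). Using the parameters of that cell, put
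\begin{equation}
Q=\frac{1-\bar bZ}{\sqrt{1-|b|^{2}}}~,\quad F=\frac{Z-b}{1-\bar bZ}~,\quad Y=WQ^{-1}.
\end{equation}
With $U=F^{\dagger}F$, Eq.~(\ref{Gu}) gives $Y^{\dagger}Y=1-U$. Write $F_{i}(a)$ and $Y_{i}(a)$ for the diagonal entries. Fix $\delta>0$ and define
\begin{equation}
\sigma_{\mathbf{l}}(a,a')=(1+\delta\,\mathbf{1}_{a=a'})\prod_{i=1}^{m}\frac{\big[Y_{i}(a)\overline{Y_{i}(a')}+\delta\big]^{l_{i}}}{1-\gamma_{i}F_{i}(a)\overline{F_{i}(a')}}~.\label{sigma}
\end{equation}
Expanding the denominators in geometric series and using the Schur product theorem, we see that the product over $i$ is positive semidefinite. Its diagonal is strictly positive, so $\sigma_{\mathbf{l}}>0$. Set
\begin{gather}
K_{\mathbf{l}}=\log(M\Delta\sigma_{\mathbf{l}})-\log\sigma_{\mathbf{l}}~,\\
\Omega=\sum_{h}\Tr\,\rho_{h}K_{\mathbf{l}(h)}~.
\end{gather}
Since $\sigma\leq M\Delta\sigma$ and the logarithm is operator monotone, $K_{\mathbf{l}}\geq0$. The series below can therefore be rearranged freely.

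\textit{Final value.} The data-processing inequality $D(\rho\|\sigma)\geq D(\Delta\rho\|\Delta\sigma)$ can be written as
\begin{equation}
D(\rho\|\Delta\rho)\geq\Tr\,\rho(\log\sigma-\log\Delta\sigma)~.
\end{equation}
Together with Eq.~(\ref{gram}), it gives $I(A;B)\leq\Omega$ at the end of the protocol.

\textit{Initial value.} At the start there is one branch, with Gram matrix $J/M$, where $J$ is the all-ones matrix. Keeping only the constant terms of the geometric series shows that $\sigma_{\mathbf{0}}\geq J+\delta$. Hence $\Tr[(J/M)\log\sigma_{\mathbf{0}}]\geq\log M$. Also $\Delta\sigma_{\mathbf{0}}\leq(1+\delta)(1-q)^{-m}$, so initially
\begin{equation}
\Omega\leq\log(1+\delta)+m\log\frac{1}{1-q}~.
\end{equation}

\textit{One photon.} Fix a cell $i$ and a vector $\mathbf{l}$. Let $\sigma,K$ refer to $\mathbf{l}$, and $\sigma',K'$ to $\mathbf{l}+\mathbf{e}_{i}$. The matrix $\sigma-\gamma F\sigma F^{\dagger}$ is Eq.~(\ref{sigma}) with the $i$th denominator removed, while $\sigma'=Y\sigma Y^{\dagger}+\delta\sigma$. Thus $\gamma F\sigma F^{\dagger}\leq\sigma$ and $Y\sigma Y^{\dagger}\leq\sigma'$. These inequalities say that $\sqrt{\gamma}\,\sigma^{-1/2}F\sigma^{1/2}$ and $\sigma'^{-1/2}Y\sigma^{1/2}$ are contractions, so
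\begin{equation}
\gamma F^{\dagger}\sigma^{-1}F\leq\sigma^{-1},\qquad Y^{\dagger}\sigma'^{-1}Y\leq\sigma^{-1}.\label{contr}
\end{equation}
Since $F^{\dagger}F+Y^{\dagger}Y=1$, the operator Jensen inequality~\cite{HP} states that
\begin{multline}
F^{\dagger}(\log T_{1})F+Y^{\dagger}(\log T_{2})Y\\
\leq\log(F^{\dagger}T_{1}F+Y^{\dagger}T_{2}Y)
\end{multline}
for all $T_{1},T_{2}>0$. Choose $T_{1}=\gamma\theta\sigma^{-1}$ and $T_{2}=(1-\theta)\sigma'^{-1}$. By Eq.~(\ref{contr}), the right-hand side is at most $-\log\sigma$. The remaining parts of $K$ and $K'$ are diagonal, and $\Delta\sigma'=(1-U+\delta)\Delta\sigma$. Adding them, we find
\begin{multline}
F^{\dagger}KF+Y^{\dagger}K'Y-K\\
\leq U\log\frac{1}{\gamma\theta}+(1-U)\log\frac{1-U+\delta}{1-\theta}~.\label{jensen}
\end{multline}
Direct expansion shows that, for any matrix $K$,
\begin{multline}
(Z-b)^{\dagger}K(Z-b)-(1-\bar bZ)^{\dagger}K(1-\bar bZ)\\
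=(1-|b|^{2})(Z^{\dagger}KZ-K)~.
\end{multline}
Multiply Eq.~(\ref{jensen}) by $Q^{\dagger}$ on the left and $Q$ on the right. Since $YQ=W$ and $Q^{\dagger}Q$ has entries $G$, this identity and Eq.~(\ref{hyp}) give
\begin{equation}
Z^{\dagger}K_{\mathbf{l}}Z+WK_{\mathbf{l}+\mathbf{e}_{i}}W\leq K_{\mathbf{l}}+\lambda_{\delta}~.\label{one}
\end{equation}
As the code contains finitely many amplitudes, $\lambda_{\delta}$ can be chosen independent of $i$ and $\mathbf{l}$, with $\lambda_{\delta}\rightarrow\lambda$ for $\delta\rightarrow0$.

\textit{One round.} Put
\begin{equation}
\Sigma_{k}=\sum_{l=0}^{k}\binom{k}{l}(Z^{k-l}W^{l})^{\dagger}K_{\mathbf{l}+l\mathbf{e}_{i}}Z^{k-l}W^{l}~.
\end{equation}
Pascal's rule, Eq.~(\ref{one}) and $Z^{\dagger}Z+W^{2}=1$ give $\Sigma_{k+1}\leq\Sigma_{k}+\lambda_{\delta}$. Hence $\Sigma_{k}\leq K_{\mathbf{l}}+k\lambda_{\delta}$. By Eq.~(\ref{update}), probing cell $i$ replaces the contribution $\sum_{k}\Tr V_{k}K_{\mathbf{l}}$ of a branch by $\sum_{k}\Tr V_{k}\Sigma_{k}$. The increase is at most $\lambda_{\delta}\sum_{k}k\,\Tr V_{k}$. Summed over branches, this is $\lambda_{\delta}$ times the mean photon number of the round.

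Bob's isometries do not change the Gram matrices. The total increase of $\Omega$ is therefore at most $\lambda_{\delta}E$, and we let $\delta\rightarrow0$.~$\blacksquare$

\section{Arbitrary alphabets: capacity at every energy\label{general}}

Equation~(\ref{Gu}) suggests measuring the size of an alphabet with the discs
\begin{equation}
\mathcal{B}(b,\epsilon)=\{z\in\mathbb{D}:|z-b|^{2}\leq\epsilon(1-|b|^{2})\}~,
\end{equation}
where $|b|<1$. Let $N_{\epsilon}(\cZ)$ be the least number of these discs, with arbitrary centres, needed to cover $\cZ$. It is finite by compactness.

\begin{theorem}\label{thN}
For every closed alphabet $\cZ\subseteq\mathbb{D}$ and every $n>0$,
\begin{equation}
-\log(121e)\leq\Cad(\cZ|n)-\log N_{1/n}(\cZ)\leq\log(36e).\label{main}
\end{equation}
The two bounds differ by less than $15$ bits. The lower bound is achieved without adaptivity, by an EPR transmitter made of two two-mode squeezed vacua per cell. Moreover, for every $\epsilon>0$,
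\begin{equation}
\Cad(\cZ|n)\leq\log N_{\epsilon}(\cZ)+g(\epsilon n)+\epsilon n\log(9e)~.\label{upper}
\end{equation}
\end{theorem}

\noindent\textbf{Proof.} We derive Eq.~(\ref{upper}) from Lemma~\ref{conv}. For the lower bound, we select well-separated symbols and show that the EPR transmitter leaves a bounded uncertainty about them.

\textit{Upper bound.} Consider one disc $\mathcal{B}(b,\epsilon)$, on which $Gu\leq\epsilon$, and let $u_{*}\in(0,1]$ be the maximum of $u$ on it. From
\begin{equation}
1-\bar bz=1-|b|^{2}-\bar b(z-b)
\end{equation}
we see that $\sqrt{G}$ lies within $\sqrt{\epsilon}$ of $\sqrt{1-|b|^{2}}$. It thus varies by at most $2\sqrt{\epsilon}$ on the disc. At the maximizer of $u$ we have $\sqrt{Gu_{*}}\leq\sqrt{\epsilon}$, so throughout the disc
\begin{equation}
Gu_{*}\leq9\epsilon~.\label{nine}
\end{equation}
Choose $\gamma=q/u_{*}$ and $\theta=u_{*}/(9+u_{*})$. Dropping the nonpositive term $(1-u)\log(1-u)$, we bound the left-hand side of Eq.~(\ref{hyp}) by
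\begin{equation}
Gu\log\frac{9}{q}+G\log\Big(1+\frac{u_{*}}{9}\Big)\leq\epsilon\log\frac{9e}{q}=:\lambda~.
\end{equation}

Now take a minimal cover of $\cZ$ and assign each symbol to one disc containing it. For an arbitrary code, let $\Lambda$ be the list of the $m$ discs assigned to the stored codeword. Given $\Lambda$, the message is uniform on a subcode to which Lemma~\ref{conv} applies. The bound of the lemma is affine in the energy, so averaging over $\Lambda$ gives
\begin{align}
I(A;B)&\leq H(\Lambda)+I(A;B|\Lambda)\nonumber\\
&\leq m\Big[\log N_{\epsilon}+\log\frac{1}{1-q}+\epsilon n\log\frac{9e}{q}\Big].
\end{align}
Fano's inequality and the choice $q=\epsilon n/(1+\epsilon n)$ prove Eq.~(\ref{upper}). For $\epsilon=1/n$ we obtain the upper bound in Eq.~(\ref{main}), since $g(1)=2$.

\textit{Choice of symbols.} Put $\eta=2/(n+2)$. For $z\in\cZ$ define
\begin{equation}
\zeta=\sqrt{1-\eta}\,z~,\qquad R=\tfrac15\sqrt{\eta(1-|\zeta|^{2})}~,
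\end{equation}
and $y=\eta/(1-|\zeta|^{2})\in(0,1]$. Select points $\zeta_{1},\zeta_{2},\ldots$ greedily. At each step take a point of largest $R$ among those outside all the open discs $|\zeta-\zeta_{j}|<R_{j}$ already chosen. Since $R\geq\eta/5$, the process ends after a finite number $N'$ of steps. By construction $|\zeta_{j}-\zeta_{j'}|\geq\max(R_{j},R_{j'})$ for $j\neq j'$, so the open discs of radii $R_{j}/2$ are disjoint.

Every $z\in\cZ$ has $|\zeta-\zeta_{j}|<R_{j}$ for some $j$. Using $|z-\zeta|\leq\eta/(2\sqrt{1-\eta})$ and $\eta\leq1-|\zeta_{j}|^{2}$, we get
\begin{equation}
|z-\zeta_{j}|^{2}\leq\Big(\frac12+\frac15\Big)^{2}\frac{\eta(1-|\zeta_{j}|^{2})}{1-\eta}\leq\frac{1-|\zeta_{j}|^{2}}{n}~.
\end{equation}
Hence $N'\geq N_{1/n}(\cZ)$. Alice uses the $N'$ selected symbols with equal probabilities.

\textit{Output states.} Each two-mode squeezed vacuum is $|\psi_{P}\rangle$ with $P_{k}=\eta(1-\eta)^{k}$, and it signals $n/2$ photons. Apart from the prior, Eq.~(\ref{rhoP}) becomes
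\begin{equation}
\eta\,[(1-\eta)w_{j}w_{j'}]^{l}\,(1-\zeta_{j}\bar\zeta_{j'})^{-l-1}~.
\end{equation}
Its diagonal entries are $y_{j}(1-y_{j})^{l}$. Given the symbol $j$, the losses $l_{1},l_{2}$ of the two signals are thus independent geometric variables, and Bob knows them. In the branch $h=(l_{1},l_{2})$, with $l=l_{1}+l_{2}$, we have $\rho_{h}=(\Delta\rho_{h})^{1/2}\Gamma(\Delta\rho_{h})^{1/2}$, where
\begin{equation}
\Gamma(j,j')=\Bigg[\frac{\sqrt{(1-|\zeta_{j}|^{2})(1-|\zeta_{j'}|^{2})}}{1-\zeta_{j}\bar\zeta_{j'}}\Bigg]^{l+2}.
\end{equation}

We bound $\Gamma$ by a standard argument for Bergman spaces~\cite{HKZ}. Consider the holomorphic functions $\psi$ on the open unit disc, with $\|\psi\|^{2}=\int|\psi|^{2}d\mu$ and
\begin{equation}
d\mu=\frac{l+1}{\pi}(1-|v|^{2})^{l}\,d^{2}v~.
\end{equation}
The reproducing kernel of this space is $(1-v\bar\zeta)^{-l-2}$. Therefore $\Gamma$ is the Gram matrix of unit vectors $|e_{j}\rangle$ such that $|\langle e_{j}|\psi\rangle|^{2}=(1-|\zeta_{j}|^{2})^{l+2}|\psi(\zeta_{j})|^{2}$. Since $|\psi|^{2}$ is subharmonic,
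\begin{equation}
\int_{|v|<\varrho}|\psi|^{2}d\mu\geq[1-(1-\varrho^{2})^{l+1}]\,|\psi(0)|^{2}~.\label{submean}
\end{equation}

Let $\varphi(v)=(v+\zeta_{j})/(1+\bar\zeta_{j}v)$, and let $O_{j}$ be the image under $\varphi$ of the disc $|v|<\varrho_{j}=\sqrt{y_{j}}/11$. The points of $O_{j}$ are at distance less than $\varrho_{j}(1-|\zeta_{j}|^{2})/(1-\varrho_{j})\leq R_{j}/2$ from $\zeta_{j}$, so the sets $O_{j}$ are disjoint. Apply Eq.~(\ref{submean}) to $(\psi\circ\varphi)(\varphi')^{(l+2)/2}$, and change variables using $1-|\varphi|^{2}=|\varphi'|(1-|v|^{2})$. This gives
\begin{gather}
\int_{O_{j}}|\psi|^{2}d\mu\geq c_{j}\,|\langle e_{j}|\psi\rangle|^{2}~,\\
c_{j}=1-(1-y_{j}/121)^{l+1}~.
\end{gather}
Summing over $j$ yields $\sum_{j}c_{j}|e_{j}\rangle\langle e_{j}|\leq1$, or equivalently $\Gamma\leq\mathrm{diag}(1/c_{j})$. Thus $\rho_{h}\leq(\Delta\rho_{h})\,\mathrm{diag}(1/c_{j})$, and operator monotonicity of the logarithm gives
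\begin{equation}
D(\rho_{h}\|\Delta\rho_{h})\leq\sum_{j}\rho_{h}(j,j)\log(1/c_{j})~.\label{Dc}
\end{equation}

The function $y\mapsto1-(1-y)^{l+1}$ is concave and vanishes at zero. Hence $c_{j}\geq\mathcal{F}_{j}(l_{1})/121$, where $\mathcal{F}_{j}(l_{1})=1-(1-y_{j})^{l_{1}+1}$ is the cumulative distribution function of $l_{1}$ given $j$. The mean of $\log(1/\mathcal{F}_{j})$ is a lower Riemann sum for $\int_{0}^{1}\log(1/t)\,dt=\log e$. The sum of Eq.~(\ref{Dc}) over $h$ is therefore at most $\log(121e)$. By Eq.~(\ref{gram}), $\chi\geq\log N'-\log(121e)$, and the HSW theorem completes the proof.~$\blacksquare$

Thus, whatever the alphabet and the energy, adaptivity and entanglement across cells gain less than $15$ bits per cell over a fixed Gaussian transmitter. As an application, let Alice modulate amplitude and phase freely, as in Ref.~\cite{GS}.

\begin{corollary}\label{disc}
As $n\rightarrow\infty$,
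\begin{equation}
\Cad(\mathbb{D}|n)=\log n+\log\log n+O(1)~.
\end{equation}
\end{corollary}

The covering number is estimated in Appendix~\ref{appDisc}. By Theorem~\ref{thC}, the classical reading capacity of any finite pure-loss cell is at most $g(n)=\log n+O(1)$. With a suitable alphabet, the EPR transmitter therefore exceeds this limit by an unbounded number of bits.

The constants in Eq.~(\ref{main}) make it uninformative when the capacity is small. In that regime Eq.~(\ref{upper}) is still accurate, if we use a single disc. For an alphabet with at least two points, define
\begin{equation}
c(\cZ)=\min_{|b|<1}\max_{z\in\cZ}\frac{|z-b|^{2}}{1-|b|^{2}}~.\label{cZ}
\end{equation}

\begin{proposition}\label{low}
Let $\cZ$ be a closed alphabet with at least two points, and let $\nu=c(\cZ)\,n\leq1/6$. Then
\begin{equation}
H(\nu-6\nu^{2})\leq\Cad(\cZ|n)\leq g(\nu)+\nu\log(9e)~.
\end{equation}
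\end{proposition}

The two sides differ by $O(\nu)$, uniformly over all alphabets. The proof is in Appendix~\ref{appLow}.

\section{An exact case: lossy phase memories\label{phase}}

Let all cells have reflectivity $\kappa$, with the data stored in the phase, so that the alphabet is the circle $\cZ_{\kappa}=\{\sqrt{\kappa}\,e^{i\phi}\}$. In this case Lemma~\ref{conv} is tight at finite energy.

\begin{theorem}\label{thP}
Let $0<\kappa\leq1$. For every $n>0$ we have $\Cad(\cZ_{\kappa}|n)\leq g(\kappa n)$. If $(1-\kappa)n\leq1$, then
\begin{equation}
\Cad(\cZ_{\kappa}|n)=g(\kappa n)~.
\end{equation}
\end{theorem}

\noindent\textbf{Proof.} Put $q=\kappa n/(1+\kappa n)$. Apply Lemma~\ref{conv} with $b=0$, $\gamma=q/\kappa$ and $\theta=\kappa$ (for $\kappa=1$, let $\theta\rightarrow1$). Here $G=1$ and $u=\kappa$, so $\lambda=\kappa\log(1/q)$. By Fano's inequality,
\begin{equation}
\Cad(\cZ_{\kappa}|n)\leq\log\frac{1}{1-q}+\kappa n\log\frac1q=g(\kappa n)~.
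\end{equation}

Now assume $(1-\kappa)n\leq1$, which is equivalent to $q\leq\kappa$. Bob sends one photon through the cell repeatedly, starting at a time held in superposition. The time at which the photon is lost then fails to reveal how many passes it made. The use of a uniform clock is inspired by the catalytic query algorithms of Ref.~\cite{BY}.

Bob prepares a register in the state $T^{-1/2}\sum_{\tau=1}^{T}|\tau\rangle$. Let $\Pi_{t}$ project onto $\tau\leq t$. In round $t=1,\ldots,T$, unless he has already stopped, he performs two steps.

(i) He measures the register with Kraus operators $\sqrt{1-q/\kappa}\,\Pi_{t}$ and $1-\Pi_{t}+\sqrt{q/\kappa}\,\Pi_{t}$. He stops on the first outcome.

(ii) Controlled on $\Pi_{t}$, he applies the flip $|0\rangle\leftrightarrow|1\rangle$ to a vacuum signal. He sends the signal through the cell, repeats the controlled flip, and counts the photons. The count $1$ indicates a loss and applies $\sqrt{1-\kappa}\,\Pi_{t}$ to the register, in which case he stops. The count $0$ applies $1-\Pi_{t}+\sqrt{\kappa}\,e^{i\phi}\Pi_{t}$.

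Both stopping operators are proportional to $\Pi_{t}$. Altogether, the round either stops with Kraus operator $\sqrt{1-q}\,\Pi_{t}$, or continues with $1-\Pi_{t}+\sqrt{q}\,e^{i\phi}\Pi_{t}$. Stopping in round $t$ leaves the unnormalized state
\begin{equation}
\sqrt{\frac{1-q}{T}}\,\sum_{j=0}^{t-1}q^{j/2}e^{ij\phi}\,|t-j\rangle~.\label{clock}
\end{equation}
This happens with probability $(1-q^{t})/T$, independently of $\phi$. The mean photon number sent in round $t$ is
\begin{equation}
\frac{q}{\kappa T}\sum_{j=0}^{t-1}q^{j}\leq\frac{q}{\kappa(1-q)T}=\frac{n}{T}~,
\end{equation}
so the energy constraint holds for every symbol.

Let $\phi$ be uniform on the multiples of $2\pi/T$. Averaging over $\phi$ dephases the state in Eq.~(\ref{clock}) completely. Hence
\begin{equation}
\chi\geq\frac1T\sum_{t=1}^{T}(1-q^{t})H_{t}~,
\end{equation}
where $H_{t}$ is the entropy of the distribution proportional to $q^{j}$ on $0\leq j<t$. Since $H_{t}\rightarrow g(\kappa n)$, the right-hand side tends to $g(\kappa n)$ as $T\rightarrow\infty$. The HSW theorem completes the proof.~$\blacksquare$

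At reflectivity $\kappa=0.95$, for example, the formula holds up to $20$ photons per cell. In this range a passive memory can be read at the full communication capacity $g(\kappa n)$ of a pure-loss channel of transmissivity $\kappa$~\cite{Gio}.

\section{Conclusion\label{conclusion}}

We have extended the formula for the classical reading capacity to every finite alphabet and to symbol-independent thermal noise. For pure-loss cells, we have reduced the quantum reading capacity of Ref.~\cite{PLGMB} to a concave problem on one mode, and proved the separation at all energies when two reflectivities differ. For adaptive protocols, we have determined the capacity of every pure-loss alphabet to within $15$ bits. For continuous phase encoding we have determined it exactly when $(1-\kappa)n\leq1$.

Several questions remain open. We have no closed form for the maximizer in Eq.~(\ref{Cq}). We do not know the exact adaptive capacity of a general cell with two reflectivities at finite energy, nor that of a phase memory with $(1-\kappa)n>1$. Finally, Lemma~\ref{conv} gives a weak converse, and its proof needs the environment to be in the vacuum.

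\appendix

\section{Auxiliary proofs}

\subsection{Covering the unit disc\label{appDisc}}

Corollary~\ref{disc} follows from Theorem~\ref{thN} once we show that $N_{1/n}(\mathbb{D})=\Theta(n\log n)$.

Put $d(z)=1-|z|^{2}+1/n$. The measure $n\,d^{2}z/d(z)$ gives $\mathbb{D}$ the mass $\pi n\ln(n+1)$. Consider a disc $\mathcal{B}(b,1/n)$ and let $\beta=1-|b|^{2}$. On it we have $1-|z|^{2}\geq\beta-2\sqrt{\beta/n}$, that is, $d\geq(\sqrt{\beta}-n^{-1/2})^{2}$. Since also $d\geq1/n$, we obtain $\beta\leq4d$. The disc has area at most $\pi\beta/n$, so its mass is at most $4\pi$. Therefore $N_{1/n}\geq(n/4)\ln(n+1)$.

For the other direction, take the $N'$ disjoint discs $|v-\zeta_{j}|<R_{j}/2$ from the proof of Theorem~\ref{thN}. As $R_{j}\leq(1-|\zeta_{j}|^{2})/5$, the ratio $(1-|v|^{2})/(1-|\zeta_{j}|^{2})$ lies between $4/5$ and $6/5$ on the $j$th disc. Each disc thus contributes at least $\pi\eta/120$ to $\int d^{2}v/(1-|v|^{2})$. All of them lie in the region $1-|v|^{2}\geq4\eta/5$, over which this integral equals $\pi\ln[5/(4\eta)]$. Hence
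\begin{equation}
N_{1/n}\leq N'\leq\frac{120}{\eta}\ln\frac{5}{4\eta}=O(n\log n)~.
\end{equation}

\subsection{Proof of Proposition~\ref{low}\label{appLow}}

The minimum in Eq.~(\ref{cZ}) exists, because the objective is continuous and diverges as $|b|\rightarrow1$. Fix a minimizer $b$ and write $c=c(\cZ)$. Then $N_{c}(\cZ)=1$, and Eq.~(\ref{upper}) gives the upper bound.

For the lower bound, call $z\in\cZ$ active if $Gu=c$. Differentiation gives
\begin{equation}
\partial_{\bar b}(Gu)=-\frac{Gf}{1-|b|^{2}}~.
\end{equation}
Suppose that $0$ were outside the convex hull of the active values of $f$. Some displacement of $b$ would then decrease $Gu$ to first order at all active points, and by compactness it would decrease the maximum. This is impossible, so there is a distribution on finitely many active symbols with $\langle f\rangle=0$. On these symbols Eq.~(\ref{nine}) gives $u\geq u_{*}/9$, and therefore $u\leq9\langle u\rangle$.

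Bob uses coherent light in a resonator, as Ref.~\cite{Belsley} does for absorption estimation. In each of $T$ rounds he mixes the returned signal with a fresh coherent state $|\alpha/\sqrt{T}\rangle$ on a beam splitter. Starting from $a_{0}=0$, the two outgoing amplitudes are
\begin{align}
a_{t}&=\bar b\,za_{t-1}+\sqrt{1-|b|^{2}}\;\alpha/\sqrt{T}~,\\
o_{t}&=\sqrt{1-|b|^{2}}\;za_{t-1}-b\,\alpha/\sqrt{T}~.
\end{align}
He sends $a_{t}$ to the cell and stores $o_{t}$. The quantities $T|a_{t}|^{2}$ and $\sqrt{T}o_{t}$ do not depend on $T$, and they converge in $t$ to $|\alpha|^{2}/G$ and $\alpha f$. As $T\rightarrow\infty$, the average energy thus tends to $|\alpha|^{2}\langle u\rangle/c$. The overlaps of the stored states tend to those of the coherent states $|\alpha f\rangle$. By continuity and the HSW theorem, $\Cad\geq S(\bar\rho)$, where $\bar\rho$ is the average of these coherent states and $|\alpha|^{2}\langle u\rangle=\nu$.

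Let $\beta,\beta'$ be independent copies of $\alpha f$. We have $\langle\beta\rangle=0$, $\langle|\beta|^{2}\rangle=\nu$ and $|\beta|^{2}\leq9\nu$. Hence $\langle|\beta-\beta'|^{2}\rangle=2\nu$ and
\begin{equation}
\langle|\beta-\beta'|^{4}\rangle=2\langle|\beta|^{4}\rangle+4\nu^{2}+2|\langle\beta^{2}\rangle|^{2}\leq24\nu^{2}.
\end{equation}
It follows that $\Tr\bar\rho^{2}=\langle e^{-|\beta-\beta'|^{2}}\rangle\leq1-2x$, with $x=\nu-6\nu^{2}\in[0,1/24]$. The largest eigenvalue of $\bar\rho$ is then at most $1-x$. Its spectrum is majorized by $(1-x,x)$, and $S(\bar\rho)\geq H(x)$.~$\blacksquare$

\end{document}
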